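# A short proof of the learning rate of differentially private SGD with random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with random features is an inexpensive substitute for kernel regression, and Gaussian noise added to its output makes it differentially private. Wang and Guo bounded the excess generalization error of this algorithm. This paper gives a short proof of their theorem. First, one induction bounds the covariance of the SGD iterates. Next, the mean iterate is compared directly with a single ridge solution. Finally, the operator inequality needed for this comparison is proved by exchangeability, so the only concentration result quoted for the rate is Bernstein's inequality for vectors. The argument works under weaker hypotheses and removes the number of features from the privacy term.

*Keywords:* learning theory, differential privacy, stochastic gradient descent, random features, exchangeability.

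## §1 Introduction

Kernel regression on a large sample is costly in both time and memory. SGD lowers the first cost by reading one example per step, and random features [13] lower the second by replacing the kernel with a finite-dimensional inner product. When the examples are confidential, the trained predictor must also reveal little about any one of them. Wang and Guo [18] analyzed an algorithm that meets all three demands. We begin with their setting.

Let $\rho$ be a Borel probability measure on $\mathcal X\times[-c,c]$, where $\mathcal X$ is a compact metric space. Write $\rho_{\mathcal X}$ for its marginal and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$. The generalization error $\mathcal E(f)=\int(f(x)-y)^2d\rho$ and the regression function $f_\rho(x)=\mathbb E[y\mid x]$ satisfy
$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2 .$$
We observe $n\ge2$ independent examples $(x_i,y_i)$ from $\rho$. Given a continuous $\psi:\mathcal X\times\Omega\to[-\kappa,\kappa]$ and a distribution $\pi$ on $\Omega$, the random feature map is
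$$\phi_M(x)=M^{-1/2}\big(\psi(x,\nu_1),\dots,\psi(x,\nu_M)\big)^\top,\qquad \nu_j\sim\pi .$$
For a step size $\eta$, a number of steps $T$ and $0<\gamma<1$, put
$$c_{\gamma,T}=\max\Big\{\sqrt{\tfrac{3n\log(n/\gamma)}{T}},\ \tfrac{3n\log(n/\gamma)}{T}\Big\},\qquad N_\gamma=\frac Tn(1+c_{\gamma,T}),\qquad G=c\kappa+c\kappa^2\sqrt{\eta T}.$$
The noise level is the one in [18, Proposition 4.1]. For $\epsilon>0$ and $0<\delta_p<1$,
$$\Delta_{SGD}^2(\gamma)=4e\eta^2G^2N_\gamma(1+N_\gamma),\qquad \sigma^2=\frac{2\log(2.5/\delta_p)}{\epsilon^2}\,\Delta^2_{SGD}(\delta_p/2).\tag{1}$$

> **Algorithm 1** (all draws are independent of each other and of the data)
>
> 1. Draw $\nu_1,\dots,\nu_M$ from $\pi$. Set $\phi_i=\phi_M(x_i)$ and $\hat w_1=0$.
> 2. For $t=1,\dots,T$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and set $\hat w_{t+1}=\hat w_t-\eta(\langle\hat w_t,\phi_{i_t}\rangle-y_{i_t})\phi_{i_t}$.
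> 3. Draw $b\sim\mathcal N(0,\sigma^2I_M)$ and return $\hat f_{priv}=\langle\hat w_{T+1}+b,\phi_M(\cdot)\rangle$.

Two datasets are *neighbors* when they differ in one example.

**Definition 1** ([3, 4]). *A randomized algorithm $\mathcal A$ is $(\epsilon,\delta_p)$-differentially private (DP) if $\mathbb P(\mathcal A(\mathcal S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal S')\in E)+\delta_p$ for all neighbors $\mathcal S,\mathcal S'$ and all events $E$.*

**Lemma 1.1** ([4, Theorem A.1]). *Let $0<\epsilon,\gamma<1$, and let $\mathcal A$ be a deterministic map into $\mathbb R^M$ with $\|\mathcal A(\mathcal S)-\mathcal A(\mathcal S')\|\le\Delta$ for all neighbors. If $\sigma>\sqrt{2\log(1.25/\gamma)}\,\Delta/\epsilon$, then adding $\mathcal N(0,\sigma^2I_M)$ noise to $\mathcal A$ gives an $(\epsilon,\gamma)$-DP algorithm.*

Our aim is a short, self-contained proof of the error bound of [18] for Algorithm 1. Section 2 states the results and discusses earlier work. Section 3 contains the error decomposition and three lemmas. Section 4 proves the rate and then the privacy guarantee.

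## §2 Main results

Let $L$ be the integral operator on $L^2_{\rho_{\mathcal X}}$ with kernel $K(x,x')=\int\psi(x,\nu)\psi(x',\nu)\,d\pi(\nu)$. We use the usual regularity and capacity conditions.

**Assumption 2.1.** *$f_\rho=L^rg_\rho$, where $\frac12\le r\le1$ and $\|g_\rho\|_\rho\le R$.*

**Assumption 2.2.** *$\mathcal N(\lambda):=\mathrm{Tr}(L(L+\lambda I)^{-1})\le C_0\lambda^{-\alpha}$ for all $\lambda>0$, where $0<\alpha\le1$.*

Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $c,\kappa,R,C_0,r,\alpha$ and the constants in (2). Expectation over $\mathbf I_T=(i_1,\dots,i_T)$ is written $\mathbb E_{\mathbf I_T}$.

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold, let $0<\delta<1$, and suppose that*
$$\eta\kappa^2\le1,\qquad \eta\lesssim n^{-\frac{2r}{2r+\alpha}},\qquad \eta T\simeq n^{\frac1{2r+\alpha}},\qquad M\simeq n^{\frac{1+\alpha(2r-1)}{2r+\alpha}}\log\frac n\delta .\tag{2}$$
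*Put $\ell=\log(18/\delta)$ and $\omega=1+\eta T\min\{1,\ell/n\}$. With probability at least $1-\delta$ over the sample, the features and $b$,*
$$\mathbb E_{\mathbf I_T}\big(\mathcal E(\hat f_{priv})-\mathcal E(f_\rho)\big)\lesssim\sigma^2\ell+\omega^2\ell\,n^{-\frac{2r}{2r+\alpha}} .\tag{3}$$
*If $2r+\alpha\ge2$, then on the same event*
$$\mathbb E_{\mathbf I_T}\big(\mathcal E(\hat f_{priv})-\mathcal E(f_\rho)\big)\lesssim n^{-\frac{4r+3\alpha-4-2r\alpha}{2r+\alpha}}\frac1{\epsilon^2}\log\frac n\delta\,\log\frac{2n}{\delta_p}\,\log\frac{2.5}{\delta_p}+n^{-\frac{2r}{2r+\alpha}}\log^2\frac{18}\delta .\tag{4}$$
*The constant in (4) may also depend on $\delta_p$, but a single constant serves for all $\delta_p\ge e^{-\sqrt n}$.*

The two privacy statements of [18] also have short proofs.

**Theorem 2.** *Let $\eta\kappa^2\le1$ and $0<\gamma<1$. Let $\hat w_t,\hat w_t'$ be the iterates on neighbors $\mathcal S,\mathcal S'$, computed with the same features and indices. With probability at least $1-\gamma$ over $\mathbf I_T$,*
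$$\sup_{\mathcal S,\mathcal S'}\|\hat w_{T+1}-\hat w'_{T+1}\|\le2\eta GN_\gamma<\Delta_{SGD}(\gamma).$$

**Theorem 3** (Privacy guarantee). *If $\eta\kappa^2\le1$ and $0<\epsilon<1$, Algorithm 1 is $(\epsilon,\delta_p)$-DP.*

Theorem 1 contains the main theorem of Wang and Guo [18, Theorem 1]. They assume $\frac12<r\le1$, $\frac{4-4r}{3-2r}<\alpha<1$ and $\eta\kappa^2(\log T+1)<1$. They take $M$ as in (2), and either
$$\eta\simeq n^{-1},\quad T=n^{\frac{2r+\alpha+1}{2r+\alpha}},\qquad\text{or}\qquad\eta\simeq n^{-\frac{2r}{2r+\alpha}},\quad T=n^{\frac{2r+1}{2r+\alpha}}.$$
Both choices satisfy (2), and $2r+\alpha\ge2$ because $\frac{4-4r}{3-2r}\ge2-2r$. Their conclusion is (4) with an extra factor $\log^2n$ in the second term. Some dependence of the constant on extremely small $\delta_p$ is unavoidable in their statement too (Remark 4.1). Likewise, Theorem 3 needs some restriction on $\epsilon$, although none is written in [18] (Remark 4.2).

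Bound (3) is sharper than (4). For example, when $\log(2n/\delta_p)\lesssim T/n$, formula (16) below gives $\sigma^2\simeq n^{-\frac{4r+2\alpha-3}{2r+\alpha}}\epsilon^{-2}\log(2.5/\delta_p)$. The privacy term then improves by at least the factor $n^{\frac{1+\alpha(2r-1)}{2r+\alpha}}$.

The only earlier proof of the rate that we know is that of [18]. It follows the non-private analysis of Carratino, Rudi and Rosasco [2], which builds on [8] and [14]. It splits the error into six terms, passing through empirical gradient descent, population gradient descent and two ridge solutions. It bounds the training error of the last iterate by the method of [15]. It also imports estimates from [2, 14] that rest on the operator Bernstein inequality and an operator interpolation inequality. More recently, Nguyen and Mücke [11] treated general spectral methods with random features for a wider range of $r$, but their theorem covers neither stochastic gradients nor privacy.

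The proof below needs no population gradient descent, training error estimate, operator Bernstein inequality or operator interpolation. It uses the following earlier ideas.

- The splitting of the risk into a gradient descent risk and a fluctuation appears in [8, 20].
- Bounding the SGD covariance by a multiple of $\eta I$ comes from the one-pass analyses [5, 7]. Lemma 3.3 applies this idea along the moving mean of multi-pass SGD.
- Inequalities like Lemma 3.2 are well known consequences of operator concentration [9]. Our proof extends to higher trace moments the exchangeability argument that Mourtada and Rosasco [10, Lemma 2] used for the first moment.
- The estimates of Proposition 4.1 and the resolvent identity behind them are essentially those of [14]. A split of the spectrum replaces the interpolation inequality.
- Proposition 4.2 combines centering at the ridge solution, as in [16], with standard spectral filter bounds [1].
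- Theorem 2 uses the nonexpansiveness argument of [6, 19]. The bound on the iterates and the deduction of Theorem 3 follow [17, 18].

## §3 Preliminaries

Write $a\otimes a=\langle a,\cdot\rangle a$, and abbreviate $A+\lambda I$ to $A+\lambda$. The order on self-adjoint operators is $\preceq$. For positive operators, $A\lesssim A'$ means that $A$ is at most a constant multiple of $A'$ in this order. Inversion reverses the order.

Define $S_M:\mathbb R^M\to L^2_{\rho_{\mathcal X}}$ by $S_Mw=\langle w,\phi_M(\cdot)\rangle$, and let $\psi_j=\psi(\cdot,\nu_j)$. Put
$$L_M=S_MS_M^*=\frac1M\sum_{j=1}^M\psi_j\otimes\psi_j,\qquad C_M=S_M^*S_M,\qquad \hat C_M=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i .$$
Then $L=\mathbb E[\psi_j\otimes\psi_j]$ and, given the features, $C_M=\mathbb E[\phi_i\otimes\phi_i]$. Since $\|\psi_j\|_\rho\le\kappa$ and $\|\phi_i\|\le\kappa$, each of these four operators has trace at most $\kappa^2$. We assume $\eta\kappa^2\le1$ throughout, so $P_i=I-\eta\,\phi_i\otimes\phi_i$ satisfies $0\preceq P_i\preceq I$.

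### 3.1 Error decomposition

Let $v_t$ and $\Sigma_t$ be the mean and covariance matrix of $\hat w_t$ over $\mathbf I_T$. Since $i_t$ is independent of $\hat w_t$,
$$v_1=0,\qquad v_{t+1}=(I-\eta\hat C_M)v_t+\frac\eta n\sum_{i=1}^ny_i\phi_i .\tag{5}$$
Set $\lambda=1/(\eta T)$. We compare $v_t$ with the ridge solution $u=S_M^*(L_M+\lambda)^{-1}f_\rho$, which satisfies
$$f_\rho-S_Mu=\lambda(L_M+\lambda)^{-1}f_\rho,\qquad S_M^*(f_\rho-S_Mu)=\lambda u .\tag{6}$$
The bias–variance identity gives
$$\begin{aligned}\mathbb E_{\mathbf I_T}\|\hat f_{priv}-f_\rho\|_\rho^2&=\|S_M(v_{T+1}+b)-f_\rho\|_\rho^2+\mathrm{Tr}(C_M\Sigma_{T+1})\\&\le3\|S_Mu-f_\rho\|_\rho^2+3\|S_M(v_{T+1}-u)\|_\rho^2+3\|S_Mb\|_\rho^2+\kappa^2\|\Sigma_{T+1}\|.\end{aligned}\tag{7}$$

### 3.2 Technical estimates

The first lemma is the classical Bernstein inequality for vectors.

**Lemma 3.1** ([12]; see [16, Lemma 2]). *Let $\xi_1,\dots,\xi_m$ be i.i.d. in a separable Hilbert space, with $\|\xi_j\|\le U$ and average $\bar\xi$. For $\ell>0$, with probability at least $1-2e^{-\ell}$,*
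$$\|\bar\xi-\mathbb E\xi_1\|\le\frac{2U\ell}m+\sqrt{\frac{2\ell\,\mathbb E\|\xi_1\|^2}m}.$$

The left side never exceeds $2U$, so on the same event
$$\|\bar\xi-\mathbb E\xi_1\|^2\le\frac{8\ell}m\Big(\mathbb E\|\xi_1\|^2+U^2\min\{1,\ell/m\}\Big).\tag{8}$$

The second lemma will be used once for the features and once for the sample.

**Lemma 3.2.** *Let $a_1,\dots,a_m$ be i.i.d. in a separable Hilbert space, with $\|a_j\|\le\kappa$ and $A=\mathbb E[a_1\otimes a_1]$. Let $\ell>0$ and $p=\lceil\ell+\log m\rceil$. With probability at least $1-e^{-\ell}$,*
$$A\preceq e^2\Big(\frac1m\sum_{j=1}^ma_j\otimes a_j+\frac{p\kappa^2}m\Big).$$

*Proof.* Put $Q=\sum_{j=1}^ma_j\otimes a_j+p\kappa^2$ and $\tau_k=\mathbb E\,\mathrm{Tr}[(AQ^{-1})^k]$. Then $\tau_1\le1$. It suffices to prove $\tau_{k+1}\le(e/m)\tau_k$ for $1\le k<p$, because Markov's inequality then gives
$$\mathbb P\big(\|Q^{-1/2}AQ^{-1/2}\|>e^2/m\big)\le(m/e^2)^p\,\tau_p\le me^{-p}\le e^{-\ell}.$$

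Draw one more independent copy $a_0$, and set
$$Q_+=Q+a_0\otimes a_0,\qquad V=Q_+^{-1/2}AQ_+^{-1/2},\qquad\beta_j=Q_+^{-1/2}a_j .$$
Since $Q_+\succeq(p+1)\,a_0\otimes a_0$, we have $\|\beta_0\|^2\le1/(p+1)$. Write $\beta_0=\|\beta_0\|\beta$ with $\|\beta\|=1$. Then
$$D:=Q_+^{1/2}Q^{-1}Q_+^{1/2}=(I-\beta_0\otimes\beta_0)^{-1}=I+s\,\beta\otimes\beta,\qquad0\le s\le1/p .$$
Replacing the first factor $A$ in $\tau_{k+1}$ by $\mathbb E[a_0\otimes a_0]$ gives
$$\tau_{k+1}=\mathbb E\langle a_0,Q^{-1}(AQ^{-1})^ka_0\rangle=\mathbb E\langle\beta_0,D(VD)^k\beta_0\rangle .$$

Expand the $k+1$ factors $D$. A term that selects $s\,\beta\otimes\beta$ exactly $j$ times equals $s^j\|\beta_0\|^2\prod_{i=0}^j\langle\beta,V^{k_i}\beta\rangle$, where $k_i\ge0$ and $\sum_ik_i=k$. Jensen's inequality gives $\langle\beta,V^{k_i}\beta\rangle\le\langle\beta,V^k\beta\rangle^{k_i/k}$, so this term is at most $s^j\langle\beta_0,V^k\beta_0\rangle$. The weights $s^j$ sum to $(1+s)^{k+1}\le e$. Hence
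$$\tau_{k+1}\le e\,\mathbb E\langle\beta_0,V^k\beta_0\rangle=\frac e{m+1}\,\mathbb E\sum_{j=0}^m\langle\beta_j,V^k\beta_j\rangle\le\frac em\,\mathbb E\,\mathrm{Tr}(V^k)\le\frac em\,\tau_k .$$
The equality holds because $Q_+$ is symmetric in $a_0,\dots,a_m$. The next step uses $\sum_j\beta_j\otimes\beta_j\preceq I$. The last uses $A^{1/2}Q_+^{-1}A^{1/2}\preceq A^{1/2}Q^{-1}A^{1/2}$ and the monotonicity of eigenvalues. □

The third lemma handles all the randomness of SGD.

**Lemma 3.3.** *Let $B=\max_{t\le T,\,i\le n}|y_i-\langle v_t,\phi_i\rangle|$. Then $\Sigma_t\preceq\eta B^2I$ for $1\le t\le T+1$.*

*Proof.* We argue by induction from $\Sigma_1=0$. Write
$$\hat w_{t+1}-v_t=P_{i_t}(\hat w_t-v_t)+\eta\,(y_{i_t}-\langle v_t,\phi_{i_t}\rangle)\phi_{i_t}.$$
The vector $\hat w_t-v_t$ is centered and independent of $i_t$, so the cross terms in the second moment vanish. A covariance is at most the second moment about any fixed point, and $P_i^2\preceq P_i$. Therefore
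$$\Sigma_{t+1}\preceq\frac1n\sum_{i=1}^nP_i\Sigma_tP_i+\eta^2B^2\hat C_M\preceq\eta B^2(I-\eta\hat C_M)+\eta^2B^2\hat C_M=\eta B^2I.\qquad\square$$

## §4 Proof of main results

### 4.1 Convergence analysis

In this subsection the hypotheses of Theorem 1 hold and $\ell=\log(18/\delta)$. Since $2r+\alpha>1$ and $\ell+\log M\lesssim\log(n/\delta)$, condition (2) gives
$$\frac{\log n}n\lesssim\lambda\lesssim1,\qquad\frac{\lambda^{-\alpha}}n\simeq\lambda^{2r},\qquad\eta\lesssim\lambda^{2r},\qquad\frac{\ell+\log M}M\lesssim\lambda^{1+\alpha(2r-1)}\lesssim\lambda .\tag{9}$$

**Proposition 4.1.** *With probability at least $1-5e^{-\ell}$ over the features,*
$$\|u\|\lesssim1,\qquad\mathrm{Tr}\big(C_M(C_M+\lambda)^{-1}\big)\lesssim\lambda^{-\alpha},\qquad\|S_Mu-f_\rho\|_\rho^2\lesssim\lambda^{2r}.\tag{10}$$

*Proof.* We use Lemma 3.2 once and (8) twice, which accounts for the probability. Lemma 3.2 for the $\psi_j$, together with (9), gives $L+\lambda\lesssim L_M+\lambda$. Thus
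$$(L_M+\lambda)^{-1}\lesssim(L+\lambda)^{-1}.\tag{11}$$
The first claim follows, since
$$\|u\|^2\le\langle f_\rho,(L_M+\lambda)^{-1}f_\rho\rangle_\rho\lesssim\langle f_\rho,(L+\lambda)^{-1}f_\rho\rangle_\rho\le\kappa^{4r-2}R^2 .$$

Next, $q_j=\|(L+\lambda)^{-1/2}\psi_j\|_\rho^2$ lies in $[0,\kappa^2/\lambda]$ and has mean $\mathcal N(\lambda)$. By (8) and $\ell/M\lesssim\lambda$, the average $\bar q$ satisfies $|\bar q-\mathcal N(\lambda)|^2\lesssim\mathcal N(\lambda)+1$. So (11) gives the second claim:
$$\mathrm{Tr}\big(C_M(C_M+\lambda)^{-1}\big)=\mathrm{Tr}\big(L_M(L_M+\lambda)^{-1}\big)\lesssim\mathrm{Tr}\big(L_M(L+\lambda)^{-1}\big)=\bar q\lesssim\lambda^{-\alpha}.$$

For the third claim, let $h=(L+\lambda)^{-1}f_\rho$, so that $\|h\|_\rho\le R\lambda^{r-1}$. By (6),
$$f_\rho-S_Mu=\lambda h+\lambda(L_M+\lambda)^{-1}(L-L_M)h .$$
Also $\lambda^2(L_M+\lambda)^{-2}\preceq\lambda(L_M+\lambda)^{-1}\lesssim\lambda(L+\lambda)^{-1}$. Hence
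$$\|f_\rho-S_Mu\|_\rho^2\lesssim\lambda^{2r}+\lambda\|\bar\xi-\mathbb E\xi_1\|_\rho^2,\qquad\xi_j=\langle\psi_j,h\rangle_\rho\,(L+\lambda)^{-1/2}\psi_j .\tag{12}$$
Here $\|\xi_j\|_\rho^2=\langle\psi_j,h\rangle_\rho^2\,q_j\lesssim\lambda^{2r-3}$.

To bound the second moment, put $\theta=\lambda^{1-\alpha}$. Write $h=h_1+h_2$, where $h_1$ is the projection of $h$ on the eigenspaces of $L$ with eigenvalues above $\theta$. Since $\frac12\le r\le1$, we have $\|h_1\|_\rho\le R\theta^{r-1}$ and $\|L^{1/2}h_2\|_\rho\le R\theta^{r-1/2}$. Using the mean of $q_1$ for $h_1$ and its upper bound for $h_2$,
$$\mathbb E\|\xi_1\|_\rho^2\le2\kappa^2\|h_1\|_\rho^2\,\mathcal N(\lambda)+\frac{2\kappa^2}\lambda\|L^{1/2}h_2\|_\rho^2\lesssim\frac{\theta^{2r-1}}\lambda .$$
Now (8) and (9) give
$$\lambda\|\bar\xi-\mathbb E\xi_1\|_\rho^2\lesssim\frac\ell M\,\lambda^{(1-\alpha)(2r-1)}+\frac{\ell^2}{M^2}\,\lambda^{2r-2}\lesssim\lambda^{2r},$$
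and the claim follows from (12). □

**Proposition 4.2.** *Fix features satisfying (10). With probability at least $1-3e^{-\ell}$ over the sample,*
$$\|S_M(v_{T+1}-u)\|_\rho^2\lesssim\omega^2\ell\lambda^{2r},\qquad\max_{t\le T}\|v_t\|^2\lesssim\omega^2\ell .$$

*Proof.* We use Lemma 3.2 once and (8) once. Put
$$\mu=\omega\lambda=\lambda+\min\{1,\ell/n\},\qquad H=C_M+\mu,\qquad\hat H=\hat C_M+\mu .$$
Then $H\lesssim\hat H$. For $\ell\le n$ this follows from Lemma 3.2 for the $\phi_i$ and (9). For $\ell>n$ it follows from $C_M\preceq\kappa^2I$ and $\mu\ge1$.

Let $z=\frac1n\sum_i(y_i-\langle u,\phi_i\rangle)\phi_i$, whose mean is $\lambda u$ by (6). By (10), the vectors $\zeta_i=(y_i-\langle u,\phi_i\rangle)H^{-1/2}\phi_i$ satisfy $\|\zeta_i\|^2\lesssim1/\mu$ and $\mathbb E\|\zeta_i\|^2\lesssim\lambda^{-\alpha}$. So (8) and (9) give
$$\|H^{-1/2}(z-\lambda u)\|^2\lesssim\frac\ell n(\lambda^{-\alpha}+1)\lesssim\ell\lambda^{2r}.$$
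Since $\|H^{-1/2}S_M^*\|\le1$, (6) and (10) also give $\|H^{-1/2}\lambda u\|^2\lesssim\lambda^{2r}$. As $\hat H^{-1}\lesssim H^{-1}$, we obtain
$$\|\hat H^{-1/2}z\|^2+\|\hat H^{-1/2}\lambda u\|^2\lesssim\ell\lambda^{2r}.\tag{13}$$

Recursion (5) reads $v_{t+1}-u=(I-\eta\hat C_M)(v_t-u)+\eta z$. Its solution is
$$v_{t+1}-u=F_t(\hat C_M)z-(I-\eta\hat C_M)^tu,\qquad F_t(s)=\eta\sum_{k=0}^{t-1}(1-\eta s)^k .\tag{14}$$
For $0\le s\le\kappa^2$ and $t\le T$ we have $sF_t(s)\le1$ and $0\le F_t(s)\le1/\lambda$. Since $\mu\ge\lambda$,
$$(s+\mu)F_t(s)\le2\omega,\qquad(s+\mu)(1-\eta s)^T\le\mu(1+s/\lambda)e^{-s/\lambda}\le\omega\lambda .$$
Applying these bounds to the eigenvalues of $\hat C_M$ and using (13), we get, for all $t\le T$,
$$\|\hat H^{1/2}F_t(\hat C_M)z\|^2+\|\hat H^{1/2}(I-\eta\hat C_M)^Tu\|^2\lesssim\omega^2\ell\lambda^{2r}.\tag{15}$$
The first claim follows from (14), (15) and $C_M\lesssim\hat H$. For the second, (14), (15) and $\hat H\succeq\lambda I$ give
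$$\|v_{t+1}\|^2\lesssim\|u\|^2+\omega^2\ell\lambda^{2r-1}\lesssim\omega^2\ell.\qquad\square$$

**Proof of Theorem 1.** Propositions 4.1 and 4.2 bound the first two terms of (7) by a constant times $\omega^2\ell\lambda^{2r}$. For the last term, Lemma 3.3, Proposition 4.2 and (9) give
$$\|\Sigma_{T+1}\|\le\eta\Big(c+\kappa\max_{t\le T}\|v_t\|\Big)^2\lesssim\omega^2\ell\lambda^{2r}.$$

Given the features, $\|S_Mb\|_\rho^2=\sigma^2\sum_ks_kZ_k^2$, where the $s_k$ are the eigenvalues of $C_M$ and the $Z_k$ are standard normal. Since $\sum_ks_k\le\kappa^2$, convexity gives
$$\mathbb E\exp\frac{\|S_Mb\|_\rho^2}{4\kappa^2\sigma^2}\le\mathbb E\,e^{Z_1^2/4}=\sqrt2 .$$
So $\|S_Mb\|_\rho^2\le4\kappa^2\sigma^2\ell$ outside an event of probability at most $\sqrt2e^{-\ell}$. The total failure probability is at most $(8+\sqrt2)e^{-\ell}<\delta$, which proves (3).

To obtain (4), substitute the parameters. If $2r+\alpha\ge2$, then $\eta T\lesssim\sqrt n$, so $\omega\le1+\eta T\sqrt{\ell/n}\lesssim\sqrt\ell$. This gives the second term of (4).

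For the first term, put $\Lambda=\log(2n/\delta_p)>1$. Then $N_{\delta_p/2}\simeq T/n+\Lambda$ and $G^2\simeq\eta T$, so (1) becomes
$$\sigma^2\simeq W\Big(1+\frac{n\Lambda}T\Big)^2,\qquad W=\frac{(\eta T)^3}{n^2\epsilon^2}\log\frac{2.5}{\delta_p}.\tag{16}$$
By (2), the first term of (4) is of order $WM\Lambda$. Condition (2) also gives $T\gtrsim n$ and $M\gtrsim\sqrt n\,\ell$. The latter holds because
$$2\big(1+\alpha(2r-1)\big)-(2r+\alpha)=2(1-r)(1-\alpha)+\alpha(2r-1)\ge0 .$$
Hence
$$\sigma^2\ell\lesssim W\Lambda^2\ell\lesssim\frac{\Lambda}{\sqrt n}\,WM\Lambda .$$
The factor $\Lambda/\sqrt n$ is bounded in $n$ for each $\delta_p$, and is at most $3$ when $\delta_p\ge e^{-\sqrt n}$. This proves (4). □

**Remark 4.1.** Take $\psi\equiv1$, $y\equiv0$ and $c=\kappa=1$. Both assumptions hold, all iterates vanish, and the excess error is exactly $\sigma^2Z^2$ with $Z$ standard normal. So the term $\sigma^2\ell$ in (3) has the right order for $\delta\le\frac12$. Now let $\delta_p\to0$ with everything else fixed. By (16) the error grows like $\log^3(1/\delta_p)$, whereas (4) and the bound in [18] grow like $\log^2(1/\delta_p)$. Neither can therefore hold with one constant for all $\delta_p$, while (3) does.

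### 4.2 Analysis of privacy protection

**Proof of Theorem 2.** Let $d_t=\langle\hat w_t,\phi_{i_t}\rangle-y_{i_t}$. Since $\eta\kappa^2\le1$,
$$\|\hat w_{t+1}\|^2\le\|\hat w_t\|^2-2\eta d_t(d_t+y_{i_t})+\eta d_t^2\le\|\hat w_t\|^2+\eta c^2 .$$
Thus, on every dataset, $\|\hat w_t\|\le c\sqrt{\eta T}$ and each step has length at most $\eta G$.

Suppose that $\mathcal S$ and $\mathcal S'$ differ at position $i$. A step with $i_t\ne i$ multiplies $\hat w_t-\hat w_t'$ by $P_{i_t}$ and so does not increase its norm. A step with $i_t=i$ increases the norm by at most $2\eta G$. Hence
$$\|\hat w_{T+1}-\hat w_{T+1}'\|\le2\eta GX_i,\qquad X_i=\#\{t\le T:i_t=i\}.$$
The binomial Chernoff bound states that $\mathbb P(X_i\ge(1+s)T/n)\le\exp(-\min\{s,s^2\}T/(3n))$ for $s>0$. At $s=c_{\gamma,T}$ the right side equals $\gamma/n$. A union bound gives $\max_iX_i\le N_\gamma$ with probability at least $1-\gamma$. □

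**Proof of Theorem 3.** The event $\{\max_iX_i\le N_{\delta_p/2}\}$ depends only on $\mathbf I_T$ and fails with probability at most $\delta_p/2$. Fix the features and any $\mathbf I_T$ in this event. By the preceding proof and (1), Lemma 1.1 applies with $\gamma=\delta_p/2$. So for all neighbors and every event $E$,
$$\mathbb P_b(\hat f_{priv}\in E)\le e^\epsilon\,\mathbb P_b(\hat f'_{priv}\in E)+\delta_p/2 .$$
Average over the features and the indices. The excluded index sequences contribute at most another $\delta_p/2$. □

**Remark 4.2.** The restriction on $\epsilon$ comes from Lemma 1.1 and cannot simply be dropped. Take $\psi\equiv1$, so that predictors are constants. Let all labels of $\mathcal S$ be $0$, and let $\mathcal S'$ have one label equal to $c$. Then $\mathbb P(\hat f_{priv}\ge\eta c)\le\exp(-\eta^2c^2/(2\sigma^2))$. On the other hand, $\mathbb P(\hat f'_{priv}\ge\eta c)\ge1/(2n)$, since it is enough that $i_T$ selects the changed example and the added noise is nonnegative. As $\sigma^2$ is proportional to $\epsilon^{-2}$, privacy fails for $\delta_p<1/(2n)$ and large $\epsilon$. Theorem 1 holds for every $\epsilon>0$.
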